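# The Sampling Cost of Robustness in Kernel-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust dynamic programming can reduce the loss caused by a value approximation error $\epsilon$ from order $\epsilon H^2$ to order $\epsilon H$, where $H=1/(1-\gamma)$. This guarantee uses an exact one-step model at every state. We ask how much of it survives when the learner has $n$ independent training states, each with $k$ sampled transitions per action. We assume bounded concentrability, $\gamma\ge1/2$, and rewards and value weights bounded by one. We do not assume a smooth model. For a fixed number $A\ge3$ of actions, every learner of stationary policies has worst-case loss at least of order

$$\epsilon H\min\Big\{H,\ \max(1,\rho/\epsilon)^{\frac{A-2}{A-1}}\Big\},\qquad \rho=\frac{1}{\sqrt k\,\min(k,\log 4n)^{3/2}},$$

even with three aggregate states. For $\epsilon\le cH^{-9}$ and $n$ at least quasi-polynomially large, an algorithm matches this within a factor $O(\log^2H)$, for every kernel averager with known models at its representative states. With two actions and quasi-polynomial $n$, we show that $k=O(H^3\log^2(1/\epsilon))$ already gives loss $O(\epsilon H)$.

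## 1. Introduction

We study the problem of learning a policy in a large Markov decision process (MDP) whose optimal value function is within $\epsilon$ of the range of a kernel averager. The standard solution loses at most $4\gamma\epsilon H^2$ (Gordon, 1995). Lim & Autef (2019), extending Petrik & Subramanian (2014), let an adversary pick the worst member state of each kernel. Their robust solution loses at most $(2\epsilon+L_0)H$, where $L_0$ vanishes for state aggregation.

To pick the worst member, one must tell a bad state from an unlucky sample. The theorem of Lim & Autef assumes the true model, and their sample-based algorithm inherits it in the limit of infinite data under a smoothness condition. The theorem itself needs no smoothness of the model. It is therefore natural to hope that a better algorithm could drop this condition, perhaps by sampling a few transitions from each training state, as in double sampling.

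We make two contributions.

First, we show that this is impossible with three or more actions. Our setting has independent training states, bounded concentrability, unit-bounded rewards and weights, and stationary output policies. Theorem 1 gives the lower bound in the abstract for all $n$ and $k$. In particular, if $k\le1/(H\sqrt\epsilon)$, every learner loses $\Omega(\epsilon H^2)$ **however many training states it receives**. On the same instances, the exact robust solution loses at most $2\epsilon H$.

Second, we show that for small $\epsilon$ and sufficiently large $n$ the lower bound describes the whole transition from $\epsilon H^2$ to $\epsilon H$, up to a factor $\log^2H$. The exponent $(A-2)/(A-1)$ is thus the correct one. It vanishes at $A=2$, and there the required $k$ depends only polylogarithmically on $1/\epsilon$ when $n$ is quasi-polynomial. These upper bounds are statistical: our algorithm takes time exponential in the number of kernels.

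### 1.1. Related works

Tsitsiklis & Van Roy (1996) showed that the order $\epsilon H^2$ is attained by standard approximate value iteration. Their example concerns one algorithm. For aggregation, order $\epsilon H$ is also achievable with on-policy weights (Van Roy, 2006), and an analogous guarantee holds for online learning (Dong et al., 2019).

The closest lower bounds that hold for all offline learners are those of Foster et al. (2022) and Jia et al. (2024), from which we borrow the device of hiding state types behind random names. Liu et al. (2026) give related bounds under partial coverage. The amplification of approximation error is studied by Amortila et al. (2023) for policy evaluation and by Golowich & Moitra (2024) under single-policy coverage. In these works a data point carries a single transition. Our bound allows any number of repeated transitions, so it also covers double sampling (Baird, 1995) and its higher-order versions. We know of no earlier characterization of the loss as a function of this number.

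Moment matching goes back to Lepski et al. (1999); see Tian et al. (2017) for binomial mixtures. The factor $\log^{-3/2}n$ and the use of Chebyshev polynomials at an endpoint appear in the work of Carpentier et al. (2021) on estimating a smallest Gaussian mean. Lemma 2 adapts the argument of Bernstein (1912) for separately analytic functions, whose general form is the cross theorem of Jarnicki & Pflug (2010). Our algorithm compares candidates in pairs, as in Xie & Jiang (2021), and only where they disagree, as in Amortila et al. (2024).

## 2. Problem setup

We consider an MDP with finite state space $S$, actions $0,\dots,A-1$, transition function $p$ and initial state $i_0$. The discount factor is $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. Rewards are random, lie in $[-1,1]$ and have means $r(i,a)$. We write $v^\pi$ for the value of a policy, $v^*$ for the optimal value and $\mathcal T$ for the Bellman optimality operator. The discounted occupancy of $\pi$ is

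$$d^\pi(i)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^\pi(s_t=i\mid s_0=i_0).$$

The letters $c$ and $K$ denote small and large positive constants that depend only on $A$. They may differ between statements. The Chebyshev polynomials are denoted $T_j$.

### 2.1. Kernel averager

A kernel averager is a row-stochastic $|S|\times m$ matrix $\Phi$. A binary $\Phi$ is a state aggregation. We assume that each kernel $j$ has a representative state $i_j$ with $\Phi_{i_j,j}=1$, and that for some $0<\epsilon\le1/8$,

$$\|v^*-\Phi w_0\|_\infty\le\epsilon\quad\text{for some }w_0\in[-1,1]^m.\tag{1}$$

The unit bounds only fix the scale. If rewards and weights are bounded by a larger number, divide them and $\epsilon$ by it.

The *local model* of state $i$ is the list $(r(i,a),\,p(i,a)\Phi)_a$. It determines the *gaps* and the Bellman residual of any weight vector $w$:

$$x_a^w(i)=(\Phi w)(i)-r(i,a)-\gamma\langle p(i,a),\Phi w\rangle,\qquad \delta^w=\min_ax_a^w=\Phi w-\mathcal T\Phi w.$$

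The greedy policy $\pi_w$ takes an action with the smallest gap.

The standard solution $\bar w$ solves $\bar w_j=(\mathcal T\Phi\bar w)(i_j)$ for all $j$. It needs local models only at the representative states. Contraction gives $\|\bar w-w_0\|_\infty\le\epsilon+\gamma(\epsilon+\|\bar w-w_0\|_\infty)$, so

$$\|\bar w-w_0\|_\infty\le2\epsilon H.\tag{2}$$

Its greedy policy loses at most $4\gamma\epsilon H^2$ (Gordon, 1995).

The robust solution instead solves $w_j=\min_{i:\Phi_{i,j}>0}(\mathcal T\Phi w)(i)$. Its greedy policy loses at most $(2\epsilon+L_0)H$, where $L_0$ is the largest difference between the best approximator's weights on two overlapping kernels (Lim & Autef, 2019).

### 2.2. Training set

We draw $n$ states independently from a distribution $\mu$ with concentrability $C$, meaning that

$$d^\pi\le C\mu\quad\text{for every stationary policy }\pi.\tag{3}$$

For each drawn state and each action, the training set holds $k$ independent outcomes. An outcome is a reward and a next state.

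The learner also knows $S,\Phi,\gamma,\epsilon,i_0,\mu$ and the exact local models of the representative states. It outputs a stationary, possibly randomized rule, which may use both the current state and *its exact local model*. Every greedy policy $\pi_w$ is such a rule.

Let $\mathcal L(n,k)$ be the infimum over learners of the worst-case expected loss $\mathbb E[v^*(i_0)-v^\pi(i_0)]$. The worst case ranges over all finite instances with the given $A,m,\gamma,\epsilon,C$. Throughout,

$$\tau=\min\{k,\lceil\log_24n\rceil\},\qquad \rho=k^{-1/2}\tau^{-3/2},\qquad \theta=\frac{A-2}{A-1}.$$

## 3. Lower Bound

In this section $A\ge3$. The agent must repeatedly choose between two groups of states whose values differ by $g$. The training set mixes the states that the agent will visit with decoys, which make the two groups look alike.

### 3.1. Construction

A *type* is a vector $x=(x_0,\dots,x_{A-1})\in[0,1]^A$. Fix $g\le1$ with $\epsilon\le g\le\epsilon H$, and set

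$$x^+=(0,g,\dots,g),\qquad x^-=(g,g,\dots,g).$$

Let $\nu^+$ and $\nu^-$ be distributions on types that satisfy

$$x_0\ge g-\epsilon,\qquad \min_{a\ge1}x_a\le\epsilon.\tag{4}$$

We choose $g$ and $\nu^\pm$ in Section 3.2. A random instance is built as follows.

1. There are three aggregate states: $\{i_0\}$ and two groups $G_1,G_2$. Each group has $N$ ordinary states and one representative of type $(g,0,\dots,0)$.
2. A hidden fair coin gives one group the sign $+$ and the other the sign $-$.
3. Independently, each ordinary state in the group of sign $\pm$ is *live* with probability $1/2$, and then has type $x^\pm$. Otherwise it is a decoy, with type drawn from $\nu^\pm$.
4. At $i_0$ the reward is zero. Action $0$ leads to a uniformly random live state of $G_1$. The other actions lead to a uniformly random live state of $G_2$.
5. At a state of type $x$, action $a$ gives a reward in $\{-1,1\}$ with mean $-x_a$, independent of the next state. Action $0$ returns to $i_0$. The other actions lead to a uniformly random live state of the same group.
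6. The distribution $\mu$ puts mass $1/3$ on $i_0$ and $1/(3N)$ on each ordinary state.

If a group has no live state, transitions into it go to $i_0$ instead. We call an instance *valid* if both groups have at least $3N/8$ live states.

**Lemma 1.** *A valid instance satisfies (1), and satisfies (3) with $C=8$. A stationary policy that moves from $i_0$ to the negative group with probability $\beta$ loses at least $\beta gH/12$.*

*Proof.* No mean reward is positive, and cycling between $i_0$ and the positive live states costs nothing. Hence $v^*=0$ at those states, and $v^*=-g$ at the negative live states.

Give $\{i_0\}$ weight $0$, and give each group the value $y\in\{0,-g\}$ of its live states. Any other state of that group satisfies (4) and has value

$$\max\Big\{-x_0,\ \gamma y-\min_{a\ge1}x_a\Big\}.$$

The first term is at most $y+\epsilon$. The second lies in $[y-\epsilon,y+\epsilon]$, because $0\le\gamma y-y\le g/H\le\epsilon$. This proves (1).

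Every arrival in a group is uniform over its live states. So each live state has occupancy at most $8/(3N)$, and the other states of the group have occupancy zero. Together with $\mu(i_0)=1/3$, this proves (3).

Any three consecutive steps have expected cost at least $\beta g$. Indeed, every action at a negative live state costs $g$. From $i_0$, the policy reaches such a state with probability $\beta$. At a positive live state, it either pays $g$ or moves to $i_0$. The loss is therefore at least $\beta g\gamma^2/(1-\gamma^3)\ge\beta gH/12$. □

### 3.2. Choosing the decoys

Condition (4) requires one of the last $A-1$ actions to be nearly free, but different decoys may use different actions. This freedom lets us hide a difference $g$ much larger than $\epsilon$.

**Lemma 2.** *Let $d=A-1$, $W>0$ and $\lambda=W/\tau^2$. Suppose that*

$$\epsilon\le g\le32^{-d}\epsilon^{1/d}\lambda^{1-1/d}.$$

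*Let $Y=\{y\in[0,W]^d:\min_ay_a\le\epsilon\}$ and $X=[g,g+W]\times Y$. Then $g\le W$, and there are distributions $\nu^\pm$ on $X$ such that*

$$q(x^+)+\int q\,d\nu^+=q(x^-)+\int q\,d\nu^-\tag{5}$$

*for every real polynomial $q$ of degree at most $\tau$ in each variable.*

*Proof.* The hypothesis gives $(g/\lambda)^{1-1/d}\le32^{-d}$, so $\epsilon\le g\le32^{-d}\lambda\le W$.

We use Bernstein's inequality: a complex polynomial of degree at most $\tau$ that is bounded by $1$ on $[-1,1]$ is bounded by $R^\tau$ on the ellipse $|\zeta-1|+|\zeta+1|\le R+1/R$, for each $R\ge1$. If $|z|\le\lambda$, then $\zeta=1-2z/W$ satisfies

$$|\zeta-1|+|\zeta+1|\le2+4/\tau^2\le2\cosh(2/\tau).$$

Taking $R=e^{2/\tau}$ and using $e^2<8$, we obtain:

$(*)$ A polynomial of degree at most $\tau$ that is bounded by $1$ on $[0,W]$ is bounded by $8$ on the disc $|z|\le\lambda$.

Now suppose $|q|\le1$ on $X$, and put $f(y)=q(0,y)-q(g,y)$. For $y\in Y$, the polynomial $z\mapsto q(g+z,y)-q(g,y)$ vanishes at $0$ and is bounded by $9$ on the disc. The Schwarz lemma at $z=-g$ gives

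$$|f|\le B:=9g/\lambda\quad\text{on }Y.$$

Fix a coordinate $a$, and apply $(*)$ to each other coordinate in turn. This shows that $|f(y)|\le8^{d-1}B$ whenever $y_a\in[0,\epsilon]$ and the other coordinates are complex numbers of modulus at most $\lambda$.

Expand

$$f(y)=\sum_{\alpha}f_\alpha\prod_{b=1}^dT_{\alpha_b}(2y_b/\epsilon-1)$$

and substitute $2y_b/\epsilon-1=(z_b+z_b^{-1})/2$. In the resulting Laurent polynomial, the coefficient of $z^\alpha$ has modulus at least $2^{-d}|f_\alpha|$.

Now let $R=\lambda/\epsilon$. On the torus where $|z_a|=1$ and $|z_b|=R$ for $b\ne a$, we have $y_a\in[0,\epsilon]$ and $|y_b|\le\lambda$. Choose $a$ so that $\alpha_a$ is smallest. With $|\alpha|=\sum_b\alpha_b$, Cauchy's estimate gives

$$|f_\alpha|\le2^d8^{d-1}BR^{-(|\alpha|-\alpha_a)}\le2^d8^{d-1}BR^{-(1-1/d)|\alpha|}.$$

We also have $|T_j(2g/\epsilon-1)|\le(4g/\epsilon)^j$ and $4g/\epsilon\le\frac12R^{1-1/d}$. Therefore

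$$|q(x^+)-q(x^-)|=|f(g,\dots,g)|\le2^d8^{d-1}B\sum_\alpha2^{-|\alpha|}\le\tfrac98\,32^d\,\frac g\lambda\le2.$$

By the Hahn–Banach and Riesz theorems, $q(x^+)-q(x^-)=\int q\,d\sigma$ for a signed measure $\sigma$ on $X$ of total variation norm at most $2$. Taking $q=1$ shows that the positive and negative parts of $\sigma$ have the same mass, which is at most $1$. Add a common point mass to make both into distributions. The negative part then gives $\nu^+$ and the positive part gives $\nu^-$. □

We now fix the parameters:

$$W=\frac17\sqrt{\frac{\tau}{Ak}},\qquad \lambda=\frac{\rho}{7\sqrt A},\qquad g=\epsilon\min\Big\{H,\ \max\big\{1,\ 32^{-d}(\lambda/\epsilon)^\theta\big\}\Big\}.\tag{6}$$

If $g>\epsilon$, Lemma 2 applies, since $\theta=1-1/d$, and supplies $\nu^\pm$. All coordinates of all types then lie in $[0,2W]\subset[0,1]$. If $g=\epsilon$, we let $\nu^\pm$ be the point mass at $x^\mp$. Conditions (4) and (5) hold in both cases.

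**Lemma 3.** *Let $Q^\pm$ be the law of the $A\times k$ table of rewards at an ordinary state of sign $\pm$, averaged over its type. Then $\mathrm{TV}(Q^+,Q^-)\le1/(4n)$.*

*Proof.* If $g=\epsilon$, the two laws of the type coincide. So assume $g>\epsilon$.

Given the type $x$, a table $\xi\in\{-1,1\}^{A\times k}$ has density $\prod_{a,j}(1-x_a\xi_{a,j})$ with respect to the uniform law. For a set $J$ of cells, the Fourier coefficient of the density of $Q^\pm$ is therefore

$$(-1)^{|J|}\,\mathbb E\prod_{(a,j)\in J}x_a.$$

If $\tau=k$, all coefficients agree by (5), so $Q^+=Q^-$. Otherwise $2^{-\tau}\le1/(4n)$. The coefficients with $|J|\le\tau$ agree, and the others differ by at most $(2W)^{|J|}$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\mathrm{TV}(Q^+,Q^-)^2\le\sum_{j>\tau}\binom{Ak}{j}(2W)^{2j}\le\sum_{j>\tau}\Big(\frac{4e\tau}{49j}\Big)^j\le4^{-\tau}.\qquad\square$$

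**Theorem 1.** *Let $A\ge3$, $m\ge3$ and $C\ge8$. For all $n,k\ge1$,*

$$\mathcal L(n,k)\ \ge\ c\,\epsilon H\min\big\{H,\ \max(1,\rho/\epsilon)^\theta\big\}.$$

*The bound holds already for state aggregation.*

*Proof.* For $m>3$, pad the construction with isolated zero-reward absorbing states, each forming its own aggregate state. Let $N\to\infty$ with all other parameters fixed. The instance is valid with probability $1-o(1)$.

The training set mentions at most $n(1+Ak)$ ordinary states, and with probability $1-o(1)$ these are all distinct. For each value of the hidden coin, its law is invariant under permutations of the ordinary states within a group. Hence, given distinctness, the names carry no information beyond the groups they belong to.

Replace each name by its group. Up to $o(1)$ in total variation, what remains is $n$ independent records. Each record has a uniformly chosen aggregate state and, if this is a group, a reward table with law $Q^+$ or $Q^-$ according to its sign. The aggregate states of the successors are determined by the actions. By Lemma 3, the two values of the coin give training sets at total variation distance at most $1/4+o(1)$.

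The local models of $i_0$ and of the other representatives do not depend on the coin. So the learned policy moves from $i_0$ to the negative group with expected probability at least $3/8-o(1)$. Discarding invalid instances changes this by $o(1)$. By Lemma 1, for large $N$ some valid instance has expected loss at least $gH/40$. Substituting (6) proves the theorem. □

The decoys are unreachable from $i_0$, but the result does not depend on this. If the initial state is drawn from $\mu$ instead, every training state can be visited, (3) still holds with $C=8$, and the lower bound changes by a factor of at most three.

## 4. Algorithm

We now let $A\ge2$ and allow any kernel averager of Section 2.1. For every $w$, the Bellman equation of $\pi_w$ gives

$$v^{\pi_w}(i_0)=(\Phi w)(i_0)-H\sum_id^{\pi_w}(i)\,\delta^w(i).\tag{7}$$

As in Petrik (2012) and Lim & Autef (2019), we look for a large $(\Phi w)(i_0)$ that is nearly a lower bound on the policy's value. We therefore need to reject every $w$ for which *all* gaps are large on a substantial set of states.

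### 4.1. Amplifying a small gap

The gaps of a good $w$ are nearly nonnegative. This lets us build a statistic whose mean is bounded on those gaps and steep near zero.

**Lemma 4.** *Let $t_*$ and $b_*$ be positive integers with $b_*$ odd, and let $1\le s\le t_*^2\sqrt{b_*}$. There are a function $u_s$ and a randomized statistic $U_s$ of $t_*b_*$ samples with the following properties. For independent samples from any law on $[-4,4]$ with mean $x$, we have $\mathbb EU_s=u_s(x)$ and $|U_s|\le6^{t_*}$. Moreover, with $c_0=1/2560$:*

*(a) $c_0\min(1,sx)\le u_s(x)\le\min(1,sx)$ for $x\ge0$;*

*(b) $-s|x|\le u_s(x)\le0$ for $-1/s\le x\le0$;*

*(c) $|u_s(x)|\le\exp\sqrt{s|x|}$ for $x\le0$.*

*Proof.* Choose $t\le t_*$ and odd $b\le b_*$ with $s/4\le t^2\sqrt b\le s$. This is possible because increasing $t$ by one or $b$ by two multiplies $t^2\sqrt b$ by at most four.

Round each sample $Z$ to a random sign with mean $Z/4$. Let $h(y)$ be the expected majority of $b$ independent signs of mean $y$. Then $h$ is odd, and

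$$h'(y)=\kappa(1-y^2)^{(b-1)/2},\qquad \kappa=\frac{b}{2^{b-1}}\binom{b-1}{(b-1)/2}\in\big[\tfrac12\sqrt b,\sqrt b\big].$$

Since $(1-y^2)^{(b-1)/2}\ge1/2$ for $|y|\le b^{-1/2}$, we get

$$\tfrac14\min(1,\sqrt b\,y)\le h(y)\le\min(1,\sqrt b\,y)\qquad(0\le y\le1).\tag{8}$$

Next define

$$\psi(y)=\frac1{2t}\sum_{j=1}^t\big(1-T_j(1-2y)\big).$$

For $y=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, this equals $t^{-1}\sum_j\sin^2(j\varphi)$. We claim that

$$\tfrac1{40}\min(1,t^2y)\le\psi(y)\le\min(1,t^2y)\qquad(0\le y\le1).\tag{9}$$

The upper bound follows from $|\sin j\varphi|\le j\sin\varphi$. If $t\sin\varphi\ge3/2$, the bound $|\sum_j\cos2j\varphi|\le1/\sin\varphi$ gives $\psi(y)\ge1/6$. Otherwise $t\varphi\le3\pi/4$, so $\sin j\varphi\ge0.3\,j\varphi$ for $j\le t$, and $\psi(y)\ge0.03\,t^2y$. This proves (9).

For $y=-\sinh^2\varphi$ we have $\psi(y)=-t^{-1}\sum_j\sinh^2(j\varphi)$. Hence $-\sinh^2(t\sqrt{|y|})\le\psi(y)\le0$ for $y\le0$.

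Set $u_s(x)=\psi(h(x/4))$. Then (8) and (9) give (a). For $x\le0$ we obtain

$$-\sinh^2\big(\tfrac12\sqrt{s|x|}\big)\le u_s(x)\le0,$$

which gives (b) and (c).

To define $U_s$, form $t$ independent majority votes, and replace each monomial $y^j$ of $\psi$ by the product of the first $j$ votes. This statistic is unbiased. The coefficients of $T_j(1-2y)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. Thus $|U_s|\le6^t$. □

### 4.2. Pairwise elimination

Fix an integer $l\ge1$ and set

$$\eta=4\epsilon,\qquad D=2l(A-1)+1,\qquad t_*=\lfloor\tau/(12D)\rfloor.$$

Let $b_*$ be the largest odd integer at most $k/(4lt_*)$. Let $s_*$ be the largest power of two at most $\min\{t_*^2\sqrt{b_*},\,1/(2\eta)\}$. The hypotheses of Theorem 2 below ensure $\tau\ge12D$, so $t_*,b_*,s_*\ge1$. The candidates are

$$\mathcal W=\{w\in\epsilon\mathbb Z^m\cap[-1,1]^m:\ \|w-\bar w\|_\infty\le3\epsilon H\}.$$

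An outcome $(\hat r,i')$ of action $a$ at state $i$ gives the sample $(\Phi w)(i)-\hat r-\gamma(\Phi w)(i')$. It lies in $[-3,3]$ and has mean $x_a^w(i)$. For each action, we reserve the first $\lceil k/2\rceil$ outcomes and form $2l$ disjoint blocks of size $t_*b_*$ from the rest. Write $U_s^j[x]$ for the statistic of Lemma 4, applied to the samples of $x$ from block $j$.

For $w,w'\in\mathcal W$, let $\hat z_a$ be the sample mean of $z_a=x_a^w-x_a^{w'}$ over the reserved outcomes. At each training state define

$$F(w,w',a,s)=\mathbb I(\hat z_a\ge3\eta)\;U_s^1[x_a^w-\eta]\prod_{a'\ne a}\prod_{j=1}^{2l}U_s^j[x_{a'}^w].$$

Rewards cancel in $z_a$, so it can be estimated accurately from few outcomes. This takes care of one action. The other $A-1$ actions are handled by the product.

**Algorithm 1** Pairwise elimination

Input: the training set and $l$.

1. Compute $\bar w$ and $\mathcal W$.
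2. For all $w,w'\in\mathcal W$, all actions $a$ and all $s\in\{1,2,4,\dots,s_*\}$, average $F(w,w',a,s)$ over the training states.
3. Reject $w$ if, for some $(w',a,s)$, this average exceeds $2(s\eta)^{2l}$.
4. Output $\pi_w$ for a surviving $w$ that maximizes $(\Phi w)(i_0)$. If none survives, output $\pi_{\bar w}$.

**Theorem 2.** *Let $A\ge2$ and $l\ge1$. If $n\ge m^2(H/\epsilon)^{Kl}$ and $k\ge KlH^3\log(1/\epsilon)$, the expected loss of Algorithm 1 is at most*

$$K\sqrt C\,\epsilon H\max(1,\,l^2\rho/\epsilon)^{\theta_l},\qquad \theta_l=1-\frac{2l}{D}\le\theta+\frac1{2l}.$$

*Proof.* *Concentration.* There are at most $(7H)^{2m}A\log_2(1/\epsilon)$ averages, and $|F|\le6^{t_*D}\le(8n)^{1/4}$. By Hoeffding's inequality, each average differs from its mean by more than $\eta^{2l}$ with probability at most $2\exp(-\sqrt n\,\eta^{4l}/6)$. By the hypothesis on $n$, all averages are within $\eta^{2l}$ of their means with probability at least $1-\epsilon$. The failure event adds at most $2\epsilon H$ to the expected loss, so we work outside it.

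Given the state $i$, the factors of $F$ are independent. Thus

$$\mathbb E[F\mid i]=\Pr(\hat z_a\ge3\eta\mid i)\;u_s(x_a^w-\eta)\prod_{a'\ne a}u_s(x_{a'}^w)^{2l}.\tag{10}$$

The samples of $z_a$ lie in an interval of length $12\epsilon H$. Hoeffding's inequality and the hypothesis on $k$ give

$$\Pr(|\hat z_a-z_a|\ge\eta\mid i)\le2e^{-k/(9H^2)}\le\eta^{2l}e^{-DH}\le\tfrac12.\tag{11}$$

*A good candidate survives.* Round $w_0$ toward zero to get $w^\circ\in\epsilon\mathbb Z^m$. By (2), $w^\circ\in\mathcal W$. Also $\|\Phi w^\circ-v^*\|_\infty\le2\epsilon$, so at every state

$$-\eta\le\min_ax_a^{w^\circ}\le\eta.\tag{12}$$

Take $w=w^\circ$ in (10). Every argument of $u_s$ is at least $-2\eta\ge-1/s$, so every factor has modulus at most one. If $x_a^{w^\circ}\le\eta$, then (10) is nonpositive. Otherwise, (12) provides $a'\ne a$ with $|x_{a'}^{w^\circ}|\le\eta$, and (10) is at most $(s\eta)^{2l}$. Hence $w^\circ$ is not rejected.

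*Survivors rarely have large residuals.* Let $w$ survive and take $w'=w^\circ$. Then $\mathbb EF\le3(s\eta)^{2l}$ for all $a$ and $s$.

We first bound (10) from below at an arbitrary state. The gaps of $w$ and $w^\circ$ differ by at most $12\epsilon H$, so every argument of $u_s$ is at least $-2\eta-12\epsilon H\ge-16\epsilon H$. Since $s\le1/(8\epsilon)$, Lemma 4 bounds each $|u_s|$ by $e^{\sqrt{2H}}\le e^H$. Expression (10) can be negative only if $x_a^w<\eta$. In that case $z_a<2\eta$ by (12), and (11) bounds the probability that $\hat z_a\ge3\eta$. Therefore $\mathbb E[F\mid i]\ge-\eta^{2l}$ at every state.

Now let $g\ge5\eta$. By (12), the sets

$$B_a=\{i:\ \delta^w(i)>g,\ x_a^{w^\circ}(i)\le\eta\}$$

cover $\{\delta^w>g\}$. On $B_a$ we have $z_a>4\eta$, and every argument of $u_s$ is at least $g/2$. By (11) and Lemma 4(a), expression (10) is at least $\frac12(c_0\min(1,sg/2))^D$ there. Combining these bounds and summing over $a$ gives

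$$\mu(\delta^w>g)\le\frac{8A\,(s\eta)^{2l}}{\big(c_0\min(1,sg/2)\big)^D}.\tag{13}$$

Put $g_0=\eta(s_*\eta)^{-\theta_l}$, so that $g_0\ge\eta$. Since $\delta^w\le3$, we may assume $g\le3$.

- If $s_*g\ge4$, choose the power of two $s\in(2/g,4/g]$. It lies between $1$ and $s_*$, and (13) is at most $8Ac_0^{-D}(4g_0/g)^{2l}$.
- If $s_*g<4$, choose $s=s_*$. Then $\min(1,sg/2)\ge sg/4$, and (13) is at most $8A\big(4g_0/(c_0g)\big)^D$.

Let $K_1=32Ac_0^{-A}$. Because $D\le2lA$, both bounds are at most $(K_1g_0/g)^j$ for some $j\ge2$. Hence

$$\mu(\delta^w>g)\le(K_1g_0/g)^2\quad\text{for all }g>0,$$

the inequality being trivial when $g\le K_1g_0$.

*The loss.* The output satisfies $(\Phi w)(i_0)\ge(\Phi w^\circ)(i_0)\ge v^*(i_0)-2\epsilon$. By (7) and (3),

$$v^*(i_0)-v^{\pi_w}(i_0)\le2\epsilon+H\int_0^\infty\min\{1,\,C(K_1g_0/g)^2\}\,dg=2\epsilon+2K_1\sqrt C\,g_0H.$$

Finally, $t_*\ge\tau/(24D)$ and $b_*\ge k/(12lt_*)$, so $t_*^2\sqrt{b_*}\ge c/(l^2\rho)$. It follows that $1/(s_*\eta)\le K\max(1,l^2\rho/\epsilon)$. This gives the required bound on $g_0$. □

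## 5. Consequences

### 5.1. The minimax loss

Let $\Lambda=\epsilon H\min\{H,\max(1,\rho/\epsilon)^\theta\}$.

**Corollary 1.** *Let $A\ge3$, $m\ge3$, $C\ge8$ and $\epsilon\le cH^{-9}$. Let $1\le l\le\lceil\log_2H\rceil$ be an integer and let $n\ge m^2(H/\epsilon)^{Kl}$. Then for every $k\ge1$,*

$$c\,\Lambda\le\mathcal L(n,k)\le K\sqrt C\,l^2H^{1/l}\,\Lambda.$$

*Proof.* The lower bound is Theorem 1. If $\rho\ge\epsilon H^2$, then $\Lambda=\epsilon H^2$ because $\theta\ge1/2$, and the standard solution gives the upper bound.

Otherwise $k^{-2}\le\rho<\epsilon H^2$, so $k>1/(H\sqrt\epsilon)$. Since $\epsilon\le cH^{-9}$, this exceeds $KlH^3\log(1/\epsilon)$. Theorem 2 applies, and

$$\max(1,l^2\rho/\epsilon)^{\theta_l}\le l^2H^{1/l}\max(1,\rho/\epsilon)^\theta.\qquad\square$$

For fixed $l$ the requirement on $n$ is polynomial. For $l=\lceil\log_2H\rceil$ it is quasi-polynomial, and the two bounds differ by $O(\sqrt C\log^2H)$.

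### 5.2. Transitions needed for the robust bound

The threshold for loss $O(\epsilon H)$ has no logarithmic gap. Define

$$k_*=\max\Big\{\epsilon^{-1/2},\ \frac{\epsilon^{-2}}{\lceil\log_24n\rceil^3}\Big\}.$$

**Corollary 2.** *Assume the hypotheses of Corollary 1 with $l=1$. If $k\ge k_*$, then $\mathcal L(n,k)\le K\sqrt C\,\epsilon H$. Conversely, let $c\le1$ be the constant of Theorem 1. If $\mathcal L(n,k)\le B\epsilon H$ with $1\le B<cH$, then $k\ge(c/B)^4k_*$.*

*Proof.* We have $\rho=\max\{k^{-2},\,k^{-1/2}\lceil\log_24n\rceil^{-3/2}\}$. If $k\ge k_*$, then $\rho\le\epsilon$ and $k\ge\epsilon^{-1/2}\ge KH^3\log(1/\epsilon)$, so Theorem 2 applies. For the converse, Theorem 1 and $\theta\ge1/2$ give $\rho\le(B/c)^2\epsilon$. Solving for $k$ proves the claim. □

Estimating one state's gaps to accuracy $\epsilon$ from its own outcomes takes about $\epsilon^{-2}$ samples. Pooling all $n$ states thus saves only a factor of order $\log^3n$, and no number of states brings the requirement below order $\epsilon^{-1/2}$.

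### 5.3. Two actions

**Corollary 3.** *Let $A=2$. If $k\ge KH^3\log^2(1/\epsilon)$ and $n\ge m^2(H/\epsilon)^{K\log(1/\epsilon)}$, then $\mathcal L(n,k)\le K\sqrt C\,\epsilon H$.*

*Proof.* Take $l=\lceil\log_2(1/\epsilon)\rceil$ in Theorem 2. Then $\theta_l=1/(2l+1)$ and $\rho\le1$, so $\max(1,l^2\rho/\epsilon)^{\theta_l}\le(8^l)^{1/(2l+1)}\le3$. □

Take $k=\lceil KH^3\log^2(1/\epsilon)\rceil$, and let $\epsilon$ be small enough that $k\le1/(H\sqrt\epsilon)$. With two actions, enough training states then give loss $O(\epsilon H)$. With three actions, $m\ge3$ and $C\ge8$, Theorem 1 gives loss $\Omega(\epsilon H^2)$ for every $n$.

Our lower bound does not cover training sets made of whole trajectories, or policies that continue to learn after deployment. We also leave open whether the upper bound can be attained in time polynomial in $m$.

## References

Amortila, P., Jiang, N., and Szepesvári, C. The optimal approximation factors in misspecified off-policy value function estimation. In *ICML*, 2023.

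Amortila, P., Cao, T., and Krishnamurthy, A. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *COLT*, 2024.

Baird, L. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

Bernstein, S. *Sur l'ordre de la meilleure approximation des fonctions continues par des polynômes de degré donné*. Académie Royale de Belgique, 1912.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. Estimating minimum effect with outlier selection. *Annals of Statistics*, 49(1), 2021.

Dong, S., Van Roy, B., and Zhou, Z. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*, 2022.

Golowich, N. and Moitra, A. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686, 2024.

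Gordon, G. J. Stable function approximation in dynamic programming. In *ICML*, 1995.

Jarnicki, M. and Pflug, P. A new cross theorem for separately holomorphic functions. *Proceedings of the AMS*, 138, 2010.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Lim, S. H. and Autef, A. Kernel-based reinforcement learning in robust Markov decision processes. In *ICML*, 2019.

Liu, H., Snyder, B., and Wei, C.-Y. On the complexity of offline reinforcement learning with Q*-approximation and partial coverage. arXiv:2602.12107, 2026.

Petrik, M. Approximate dynamic programming by minimizing distributionally robust bounds. In *ICML*, 2012.

Petrik, M. and Subramanian, D. RAAM: The benefits of robustness in approximating aggregated MDPs in reinforcement learning. In *NeurIPS*, 2014.

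Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. In *NeurIPS*, 2017.

Tsitsiklis, J. N. and Van Roy, B. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

Van Roy, B. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2), 2006.

Xie, T. and Jiang, N. Batch value-function approximation with only realizability. In *ICML*, 2021.
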